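# A Finite Characterization of Strongly Bounded Sensitivity to Cumulative Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system has strongly bounded sensitivity if two perturbed trajectories with a common initial state always stay within a constant multiple of the largest distance between their cumulative perturbations. We characterize this property for all differential inclusions with nonempty values on $\mathbb R^n$, under unrestricted additive perturbations. No continuity, monotonicity, or gradient structure is assumed. The property holds if and only if it is certified by a polytope. Equivalently, the drifts are Filippov values of a field whose distributional Jacobian lies in the cone generated by the matrices $A-I$, for $A$ in a *finite* set all of whose infinite right products converge. We also characterize the property for discrete-time maps, and determine the systems that have it up to an additive constant. The main tool is a geometric theorem: every norm on $\mathbb R^n$ has a polyhedral approximation whose error is an arbitrarily small multiple of the distance to the nearest vertex.

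## I. Introduction

We determine which dynamical systems on $\mathbb R^n$ are Lipschitz, uniformly in time, with respect to the **integral** of an additive disturbance.

The question is easiest to state in discrete time. Suppose that

$$x_i(t+1)=g\big(x_i(t)\big)+u_i(t),\qquad i=1,2,$$

and $x_1(0)=x_2(0)$. For a non-expansive $g$, the distance between the two states is at most $\sum_{\tau<t}\|u_1(\tau)-u_2(\tau)\|$. This estimate ignores cancellations. We ask when it can be replaced by

$$\|x_1(t)-x_2(t)\|\le C\max_{k<t}\Big\|\sum_{\tau=0}^{k}\big(u_1(\tau)-u_2(\tau)\big)\Big\|,\tag{1}$$

with $C$ independent of $t$, the initial state, and the disturbances. Such a bound transfers any uniform approximation of the cumulative input, by a fluid or by a Brownian motion for instance, to the state.

Sharifnassab, Tsitsiklis, and Golestani [1] proved a continuous-time version of (1), with one of the two disturbances constant, for subgradient flows of piecewise linear convex functions with finitely many pieces (FPCS systems). They used it in [2] to study Max-Weight scheduling. In [1] they conjectured that two perturbed trajectories can also be compared, and asked whether bounds of this kind hold for natural systems that are not non-expansive. Sharifnassab and Golestani [3] named the two-trajectory property *bounded sensitivity in the strong sense* and characterized it for linear systems. They also showed that even the bound of [1] can fail with infinitely many pieces. This left open whether finiteness is one sufficient condition among many, or the actual source of the property.

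We show that, for the two-trajectory bound, a finite structure is always present. Call a set $\Sigma$ of matrices an *RCP set* if every infinite product $A_1A_2A_3\cdots$ of its elements converges [4]. In discrete time, our answer is the following.

> A map $g:\mathbb R^n\to\mathbb R^n$ satisfies (1) if and only if it is Lipschitz and its Jacobians lie in the convex hull of a finite RCP set.

In continuous time we allow any set-valued drift with nonempty values. The convex hull is then replaced by a cone, and the Jacobian is understood as a distribution. We also express the best constant as an infimum over polytopes. It follows that every system with the property is non-expansive in a *polyhedral* norm, and that its drift can jump in only finitely many directions.

Discrete-time scheduling policies are usually discontinuous, and can then satisfy (1) only up to an additive constant. We characterize this weaker property too, in continuous time and, for bounded drifts, in discrete time. It is shown in [3] that the weaker property holds when a system with the exact bound is operated with bounded errors in the observed state. We prove that there are no other examples.

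Regarding related literature, the closest methods come from the Skorokhod problem. Dupuis and Ishii [5] derived Lipschitz continuity from the existence of a suitable convex body, and Dupuis and Ramanan [6] developed the dual form of their condition. Krejčí and Vladimirov [7] connected Lipschitz continuity to products of projections, and Vladimirov, Elsner, and Beyn [8] related convergence of matrix products to bounded variation. Our certificates and our sufficiency argument adapt these ideas. In those works, however, a finite family of faces or matrices is part of the model. Our task is to produce one from an arbitrary system.

Polyhedral Lyapunov functions are known to exist for exponentially stable linear inclusions [10], [11], where a strict decay rate absorbs the approximation error. No such rate is available here: the system may have a continuum of equilibria, and its Jacobians may degenerate in infinitely many ways. Without a rate, polyhedral Lyapunov functions need not exist, as a planar rotation shows. We overcome this with a new approximation theorem for norms. Finally, incremental input-to-state stability [12] is a different requirement. It excludes $g(x)=x$, which satisfies (1).

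Section II contains the definitions. We state the results in Section III and prove them in Section IV. Section V gives consequences, examples, and open problems.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $d(x,S)$ for the distance from $x$ to $S$. We let $\operatorname{rad}(S)=\sup_{z\in S}\|z\|$. The convex hull and the convex conic hull are denoted by $\operatorname{Conv}$ and $\operatorname{Cone}$.

For a nonempty compact convex set $B$, let $B(\nu)$ be the set of maximizers of $\nu^Tz$ over $z\in B$. The support function $h(\nu)=\max_{z\in B}\nu^Tz$ satisfies

$$\lim_{t\downarrow0}\frac{h(\nu+te)-h(\nu)}{t}=\max_{z\in B(\nu)}e^Tz;\tag{2}$$

see [13, Section 23]. If $B$ is a polytope, the quotient equals its limit for all small $t>0$.

### B. Perturbed Dynamical Systems

A *dynamical system* is a map $F:\mathbb R^n\to2^{\mathbb R^n}$ with **nonempty** values. We use the solution concept of [1], with the initial state written separately.

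**Definition 1 (Perturbed Trajectories).** A *perturbation* is a right-continuous function $U:\mathbb R_+\to\mathbb R^n$ with $U(0)=0$. A corresponding *perturbed trajectory* is a function $x(\cdot)$ such that, for some locally integrable $\zeta(\cdot)$,

$$x(t)=x(0)+\int_0^t\zeta(\tau)\,d\tau+U(t),\qquad \zeta(t)\in F\big(x(t)\big),\qquad\forall\, t\ge0.\tag{3}$$

In *discrete time*, $t$ is an integer and the integral is replaced by $\sum_{\tau<t}\zeta(\tau)$.

**Definition 2 (Sensitivity).** For $\theta>0$, the *gain* $\omega(\theta)$ is the supremum of $\|x_1(t)-x_2(t)\|$ over all $t$ and all pairs of perturbed trajectories with

$$x_1(0)=x_2(0),\qquad \sup_{\tau\le t}\|U_1(\tau)-U_2(\tau)\|\le\theta .$$

The system has *strongly bounded sensitivity* if $C^*=\sup_{\theta>0}\omega(\theta)/\theta$ is finite. Time is continuous unless we say otherwise.

Let $f:\mathbb R^n\to\mathbb R^n$ be measurable and locally bounded. Its *Filippov set* $F_f(x)$ [14] consists of the vectors $\xi$ such that

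$$\nu^T\xi\le \operatorname*{ess\,sup}_{\|y-x\|<r}\nu^Tf(y),\qquad\forall\,\nu\in\mathbb R^n,\ r>0 .$$

We say that $Df$ *lies in* a closed convex cone $\mathcal K$ of matrices if $D(f*\varphi)(x)\in\mathcal K$ for all $x$ and all smooth, compactly supported $\varphi\ge0$. For locally Lipschitz $f$, this means that $Df(x)\in\mathcal K$ almost everywhere.

### C. Certificates

**Definition 3 (Certificates).** Let $\sigma\ge0$. A nonempty compact convex set $B=-B$ is a *$\sigma$-certificate* for $F$ if, for all $\nu\in\mathbb R^n$, $z\in B(\nu)$, $s>\sigma$, and $a,b\in\mathbb R^n$,

$$\|a-b-sz\|<s-\sigma\quad\Longrightarrow\quad \nu^T(\xi-\xi')\le0,\quad\forall\,\xi\in F(a),\ \xi'\in F(b).\tag{4}$$

A *certificate* is a $0$-certificate. We call $B$ *polytopal* if it is a polytope with nonempty interior.

When $\sigma=0$, condition (4) says that the component of the drift along $\nu$ is non-increasing in all directions of the open convex cone

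$$K_z=\{s(z+u)\mid s>0,\ \|u\|<1\}.$$

For a polytopal $B$, it suffices to check (4) when $\nu$ is a facet normal. Indeed, if $z\in B(\nu)$, then $\nu$ is a nonnegative combination of the outer normals of the facets through $z$. A polytopal certificate is therefore a monotonicity requirement on finitely many components of the drift.

### D. Convergent Matrix Products

A *path* of a set $\mathcal M$ of $n\times n$ matrices is a sequence with $\nu_{k+1}=M_k\nu_k$ and $M_k\in\mathcal M$. The set is *LCP* if all its paths converge. Thus $\Sigma$ is RCP exactly when the set $\Sigma^T$ of transposes is LCP. We say that $\mathcal M$ has *bounded variation* if there is a constant $K$ such that every path satisfies $\sum_k\|\nu_{k+1}-\nu_k\|\le K\|\nu_0\|$.

**Lemma 1** ([8]; see also [9]). *For a finite set $\mathcal M$, the following are equivalent: $\mathcal M$ is LCP; every path satisfies $\nu_{k+1}-\nu_k\to0$; $\mathcal M$ has bounded variation.*

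The next fact is standard.

**Lemma 2.** *A set $\mathcal M$ has bounded variation if and only if some norm $h$ satisfies*

$$h(M\nu)+\|M\nu-\nu\|\le h(\nu),\qquad\forall\,M\in\mathcal M,\ \nu\in\mathbb R^n.\tag{5}$$

*In that case, $\operatorname{Conv}(\mathcal M)$ also has bounded variation.*

*Proof.* Summing (5) along a path gives bounded variation. Conversely, let $h(\nu)$ be the supremum of $\|\nu_m\|+\sum_{k<m}\|\nu_{k+1}-\nu_k\|$ over all $m\ge0$ and all paths from $\nu$. This is a supremum of seminorms, and it lies between $\|\nu\|$ and $(2K+1)\|\nu\|$. Restricting to paths whose first matrix is $M$ gives (5). Finally, the left side of (5) is convex in $M$. ∎

## III. Main Results

**Theorem 1 (Continuous Time).** *For every dynamical system $F$ on $\mathbb R^n$, the following are equivalent.*

*(a) $F$ has strongly bounded sensitivity.*

*(b) $F$ has a polytopal certificate.*

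*(c) There are a locally bounded measurable function $f$ and a finite RCP set $\Sigma$ such that $F(x)\subseteq F_f(x)$ for all $x$, and $Df$ lies in $\operatorname{Cone}\{A-I\mid A\in\Sigma\}$.*

*When these conditions hold, every selection $f$ of $F$ can be used in (c), and*

$$C^*=1+\inf\{\operatorname{rad}(P)\mid P\text{ is a polytopal certificate for }F\}.\tag{6}$$

**Theorem 2 (Discrete Time).** *A map $g:\mathbb R^n\to\mathbb R^n$ satisfies (1), for some $C$ and all initial states and disturbances, if and only if $g$ is Lipschitz and there is a finite RCP set $\Sigma$ such that $Dg(x)\in\operatorname{Conv}(\Sigma)$ almost everywhere.*

**Theorem 3 (Sensitivity up to an Additive Constant).** *For every dynamical system $F$ on $\mathbb R^n$, the following are equivalent.*

*(a) $\omega(\theta)<\infty$ for some $\theta>0$.*

*(b) There is a constant $C$ such that $\omega(\theta)\le C(1+\theta)$ for all $\theta>0$.*

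*(c) $F$ has a polytopal $\sigma$-certificate for some $\sigma\ge0$.*

*(d) There are a constant $r$ and a $C^\infty$ vector field $g$ with strongly bounded sensitivity such that*

$$F(x)\subseteq\operatorname{Conv}\{g(y)\mid\|y-x\|\le r\},\qquad\forall\,x.$$

*If the drifts of $F$ are uniformly bounded, these conditions are also equivalent to the discrete-time versions of (a) and (b).*

The right side in (d) is the *$r$-spread* of $g$ in the terminology of [3]. The implication (d) ⇒ (b) is essentially Theorem 5 of that paper.

All three results rest on the following theorem, which involves no dynamics.

**Theorem 4 (Polyhedral Approximation of Norms).** *Let $h$ be a norm on $\mathbb R^n$ and let $\epsilon>0$. There is a finite spanning set $T=-T\subseteq\{\nu\mid h(\nu)=1\}$ such that the norm $h_T$ with unit ball $\operatorname{Conv}(T)$ satisfies*

$$h(x)\le h_T(x)\le h(x)+\epsilon\, d(x,T),\qquad\forall\,x\in\mathbb R^n.\tag{7}$$

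To see why this form of approximation is needed, try to replace $h$ in (5) by a polyhedral norm. The only slack is $\|M\nu-\nu\|$, which can be arbitrarily small, so a uniformly small error is of no use. Under (7), the error at $M\nu$ is at most $\epsilon\|M\nu-\nu\|$ for every $\nu\in T$, and it is enough to check the points of $T$.

A fine mesh does not give (7). For example, interpolate the absolute value function at the odd multiples of $\eta$. The error at the origin equals the distance to the nearest node, however small $\eta$ is. The nodes must be adapted to the singularities of $h$, which can be curved, dense, and of every dimension.

## IV. Proofs

In Subsection IV-A we prove Theorem 4, by induction on the dimension of the set that is to be interpolated. In Subsection IV-B we pass from trajectories to convex certificates, from convex certificates to polytopal ones, and from these back to trajectories. The remaining subsections complete the proofs of Theorems 1–3.

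### A. Polyhedral Approximation

For a convex function $h:\mathbb R^n\to\mathbb R$ and a finite set $T$, let

$$\widehat h_T(x)=\min\Big\{\sum_{r\in T}\lambda_rh(r)\ \Big|\ \lambda\ge0,\ \sum_r\lambda_r=1,\ \sum_r\lambda_rr=x\Big\},$$

with value $+\infty$ outside $\operatorname{Conv}(T)$. This function is convex, equals $h$ on $T$, and does not increase when $T$ is enlarged.

**Proposition 1.** *Let $h:\mathbb R^n\to\mathbb R$ be convex, let $X$ be a nonempty finite union of polytopes of any dimensions, and let $\epsilon>0$. There is a nonempty finite set $T\subseteq X$ such that*

$$\widehat h_T(x)\le h(x)+\epsilon\,d(x,T),\qquad\forall\,x\in X.$$

*Proof.* The idea is to divide $X$ into star-shaped cells, in each of which $h$ is almost affine along the rays from the center. The walls between the cells have lower dimension and are handled by induction. The centers are selected greedily, as in the Besicovitch covering argument, so that the rays meet the walls at a definite angle.

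Fix a polyhedral norm $|x|=\max_{\ell\in\Lambda}\ell(x)$, where $\Lambda$ is a finite set of linear functionals, such that $|x|\le\|x\|\le1.01|x|$. **In this proof, all distances and balls refer to $|\cdot|$.** This only strengthens the conclusion. If $|e|=|e'|=1$ and $|e-e'|\ge1$, the parallelogram law gives $|e+e'|\le(4\cdot1.01^2-1)^{1/2}<9/5$. For such $e$ and $e'$, therefore,

$$\ell\in\Lambda,\ \ \ell(e')=1\quad\Longrightarrow\quad\ell(e)\le4/5.\tag{8}$$

Write $X=\bigcup_{W\in\mathcal W}W$. We use induction on the largest dimension $k$ of the polytopes in $\mathcal W$. If $k=0$, take $T=X$. Suppose that $k\ge1$.

**Step 1 (Local radii).** For each $r\in X$, choose $\delta(r)\in\{1,\frac12,\frac14,\dots\}$ so small that the following hold.

(G1) The closed ball of radius $\delta(r)$ about $r$ misses every $W\in\mathcal W$ that does not contain $r$. Within this ball, every $W\in\mathcal W$ that contains $r$ coincides with a cone with apex $r$.

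(G2) For every $e$ with $|e|=1$, the right derivative of $t\mapsto h(r+te)$ varies by at most $\epsilon/20$ on $[0,\delta(r)]$.

For the second part of (G1), it suffices that the defining inequalities of $W$ that are strict at $r$ hold throughout the ball. For (G2), note that the right derivative is non-decreasing in $t$ and equals the maximum of $e^Tz$ over $z\in\partial h(r+te)$. Moreover, for every $\eta>0$ we have $\partial h(x)\subseteq\partial h(r)+\eta\mathbb B$ for all $x$ near $r$ [13, Corollary 24.5.1].

Suppose that $|y-r|\le\delta(r)$ and $x=(1-t)r+ty$ with $t\in[0,1]$. Comparing the slopes of $h$ on $[r,x]$ and $[x,y]$, we obtain from (G2) that

$$(1-t)h(r)+th(y)-h(x)\le\frac{\epsilon}{20}\,t(1-t)|y-r|\le\frac{\epsilon}{20}\min\{|x-r|,|x-y|\}.\tag{9}$$

**Step 2 (Centers).** Select points $r_1,r_2,\dots$ as follows. Write $\delta_i=\delta(r_i)$, and let $O_i$ be the open ball of radius $\delta_i$ about $r_i$. As long as $X\setminus\bigcup_{j<i}O_j$ is nonempty, let $r_i$ maximize $\delta(\cdot)$ over this set. The maximum is attained because the radii are powers of $1/2$. The sequence $\delta_i$ is non-increasing, so

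$$|r_i-r_j|\ge\max\{\delta_i,\delta_j\},\qquad i\ne j.\tag{10}$$

The selection terminates. Otherwise, (10) and the compactness of $X$ would give $\delta_i\to0$. The nested, nonempty, compact sets of uncovered points would have a common point $x$, and then $0<\delta(x)\le\delta_i$ for all $i$, a contradiction.

Let $\phi_i(x)=|x-r_i|-\delta_i$. Since the balls cover $X$, we have $\min_i\phi_i<0$ on $X$.

Consider a point $p\in O_i\cap O_j$, with $i\ne j$. By (10), $p$ differs from both centers. Write $p-r_i=\alpha e$ and $p-r_j=\beta e'$, with $\alpha,\beta>0$ and $|e|=|e'|=1$. Then

$$\max\{\alpha,\beta\}<|r_i-r_j|=|\alpha e-\beta e'|\le|\alpha-\beta|+\min\{\alpha,\beta\}\,|e-e'|,$$

so that $|e-e'|>1$. From (8),

$$p\in O_i\cap O_j,\ \ \ell\in\Lambda,\ \ \ell(p-r_j)=|p-r_j|\quad\Longrightarrow\quad \ell(p-r_i)\le\tfrac45|p-r_i|.\tag{11}$$

Thus, when we move radially away from $r_i$ inside $O_i\cap O_j$, the function $\phi_i$ grows at rate $1$ and $\phi_j$ grows at rate at most $4/5$.

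**Step 3 (Walls).** Let $Y$ be the set of points of $X$ at which $\min_l\phi_l$ is attained by at least two indices. We claim that $Y$ is a finite union of polytopes of dimension at most $k-1$.

Fix $W\in\mathcal W$, indices $i\ne j$, and a functional $\ell_l\in\Lambda$ for each center $r_l$. Let $W'$ be the set of $y\in W$ such that

$$\ell_l(y-r_l)=|y-r_l|\quad\text{and}\quad\phi_i(y)=\phi_j(y)\le\phi_l(y),\qquad\forall\,l.$$

This is a polytope, and $Y$ is the union of the finitely many sets of this form. If $y\in W'$, then $y\in O_i\cap O_j$, and $r_i\in W$ by (G1). The functional $\ell_i-\ell_j$ is constant on $W'$. It is not constant on $W$, because (11) gives $(\ell_i-\ell_j)(y-r_i)\ge|y-r_i|/5>0$. Hence $\dim W'<\dim W$.

**Step 4 (Rays).** Let $x\in X$ be a point other than a center, and let $i$ minimize $\phi_i(x)$. Move from $x$ radially away from $r_i$. By (G1), we remain in $X$ up to the boundary of $O_i$. There $\phi_i=0$, while some other $\phi_j$ is negative. Hence there is a first point $y$, possibly $x$ itself, at which $\phi_j(y)\le\phi_i(y)$ for some $j\ne i$. By continuity, $i$ is still a minimizing index at $y$. Thus $y\in Y$ and $\phi_i(y)<0$. In particular, $Y$ is nonempty.

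We claim that

$$\phi_j(x)-\phi_i(x)\ge|y-x|/5,\qquad\forall\,j\ne i.\tag{12}$$

Let $p$ be the first point of $[x,y]$ with $\phi_j(p)\ge0$, or $p=y$ if there is none. In either case, $\phi_j(p)-\phi_i(p)\ge|y-p|$. In the first case this holds because $-\phi_i(p)=|y-p|-\phi_i(y)$, and in the second because $i$ is minimizing at $y$. The segment $[x,p)$ lies in $O_i\cap O_j$, so $\phi_j-\phi_i$ decreases along it at rate at least $1/5$, by (11). This proves (12).

**Step 5 (Induction).** Let $\Delta$ be the diameter of $X$, let $\delta_{\min}=\min_i\delta_i$, and let $L=\max\{11,\,2\Delta/\delta_{\min}\}$. The induction hypothesis, applied to $Y$ with tolerance $\epsilon/(2L)$, provides a finite set $T'\subseteq Y$. Let $T$ consist of $T'$ and all the centers.

The desired inequality holds at the centers. For any other $x\in X$, take $i$ and $y$ from Step 4 and write $x=(1-t)r_i+ty$. By the convexity of $\widehat h_T$ and (9),

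$$\widehat h_T(x)-h(x)\le\frac{\epsilon}{20}\min\{|x-r_i|,|x-y|\}+\frac{\epsilon}{2L}\,t\,d(y,T').\tag{13}$$

Every $q\in T\setminus\{r_i\}$ satisfies $\phi_j(q)\le\phi_i(q)$ for some $j\ne i$. Since $\phi_j-\phi_i$ is $2$-Lipschitz, (12) yields

$$|x-y|\le10\,|x-q|,\qquad\forall\,q\in T\setminus\{r_i\}.\tag{14}$$

Hence the first term on the right of (13) is at most $\frac\epsilon2d(x,T)$.

For the second term, let $q\in T$ be nearest to $x$. It suffices to show that $t\,d(y,T')\le L|x-q|$.

- If $q\in T'$, then $d(y,T')\le|y-x|+|x-q|\le11|x-q|$, by (14).
- If $q=r_i$, take $j\ne i$ with $\phi_j(y)=\phi_i(y)$. By (10), $\phi_j-\phi_i\ge\delta_i$ at $r_i$, so $|y-r_i|\ge\delta_i/2$. Thus $t\le2|x-q|/\delta_{\min}$, while $d(y,T')\le\Delta$.
- If $q=r_j$ with $j\ne i$, then $\phi_i-\phi_j$ is at least $\delta_j$ at $q$ and at most $0$ at $x$. Thus $|x-q|\ge\delta_{\min}/2$, while $t\,d(y,T')\le\Delta$.

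This completes the induction. ∎

*Proof of Theorem 4.* Apply Proposition 1 to $X=\{x\mid\|x\|_\infty=1\}$, with tolerance $\epsilon'=\epsilon/(1+\sqrt n)$, and call the resulting set $T_0$. Let $T=\{\pm r/h(r)\mid r\in T_0\}$. This set spans $\mathbb R^n$, because $X\subseteq\operatorname{Conv}(T_0)$. We have $h\le h_T$, with equality on $T_0$. By convexity, $h_T\le\widehat h_{T_0}$.

Let $r\in T_0$ and $p=r/h(r)$, so that $p=\|p\|_\infty r$. By homogeneity, every $x$ satisfies

$$h_T(x)-h(x)\le\epsilon'\big\|x-\|x\|_\infty r\big\|\le\epsilon'\Big(\|x-p\|+\big|\|p\|_\infty-\|x\|_\infty\big|\,\|r\|\Big)\le\epsilon\|x-p\|.$$

Replacing $x$ by $-x$ gives the same bound with $-p$ in place of $p$. ∎

### B. Certificates and Trajectories

We first construct a convex certificate from a reachable set, as is customary in converse Lyapunov arguments. The relevant observation is that a perturbation can hold a trajectory at any prescribed point.

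A *$\theta$-chain* is a finite sequence that starts at $y_0=0$ and satisfies

$$y_{k+1}=y_k+t_k(\xi_k-\xi_k'),\qquad t_k>0,\quad\xi_k\in F(a_k),\quad\xi_k'\in F(b_k),$$

where $\|a_k-b_k-y\|<\theta$ for all $y\in[y_k,y_{k+1}]$. In discrete time, we require instead that $t_k=1$ and $\|a_k-b_k-y_k\|<\theta$. Let $R_\theta$ be the closure of the set of endpoints of $\theta$-chains. This set is symmetric and contains $0$.

**Lemma 3 (From Trajectories to Certificates).** *The following hold in both continuous and discrete time.*

*(a) $\operatorname{rad}(R_\theta)+\theta\le\omega(\theta)$.*

*(b) If $\operatorname{rad}(R_\theta)\le\kappa\theta$, then $B_\theta=\operatorname{Conv}(R_\theta)/\theta$ is a $\sigma$-certificate, with $\sigma=(n+1)(\kappa+1)\theta$.*

*(c) If $\operatorname{rad}(R_\theta)\le\kappa\theta$ for all $\theta>0$, then there is a certificate $B$ with $\operatorname{rad}(B)\le\kappa$.*

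*Proof.* (a) Take a $\theta$-chain with endpoint $y_m$, and a vector $u$ with $\|u\|\le\theta$. We prescribe two trajectories and their drifts on consecutive half-open intervals. On $[0,1)$, both trajectories are at $0$ and have the same drift. On the subsequent interval of length $t_k$, for $k=0,\dots,m-1$, let

$$x_1=a_k,\qquad x_2=b_k,\qquad\zeta_1=\xi_k,\qquad\zeta_2=\xi_k'.$$

From the end $t^*$ of the last interval onward, let $x_1=y_m+u$ and $x_2=0$, with any admissible constant drifts. Define $U_1$ and $U_2$ by (3). They are right-continuous and vanish at $0$.

The function $\int_0^t(\zeta_1-\zeta_2)$ traces the chain. Hence $\|U_1-U_2\|\le\theta$ on $[0,t^*]$, and $\|y_m+u\|\le\omega(\theta)$. Maximizing over $u$ proves (a). The same construction works in discrete time.

(b) Fix $\nu$. Let $D$ be the set of vectors $v$ such that $\nu^T(\xi-\xi')\le0$ for all $b$, all $\xi\in F(b+v)$, and all $\xi'\in F(b)$. Since $F$ has nonempty values, $D$ is closed under addition.

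Suppose that $y^*$ maximizes $\nu^Ty$ over $R_\theta$. Let $\|v-y^*\|<\theta$, $\xi\in F(b+v)$, and $\xi'\in F(b)$. There is a $t>0$, equal to $1$ in discrete time, such that every chain ending sufficiently near $y^*$ can be extended by the step $t(\xi-\xi')$. Thus $y^*+t(\xi-\xi')\in R_\theta$, and maximality gives $\nu^T(\xi-\xi')\le0$. So $D$ contains the open ball of radius $\theta$ about $y^*$.

Now let $z\in B_\theta(\nu)$ and $s>\sigma$. By Carathéodory's theorem, $z$ is a convex combination $\sum_{i=0}^n\lambda_iz_i$, where each $\theta z_i$ is such a maximizer. Put $k_i=\lfloor s\lambda_i/\theta\rfloor$. Then

$$\theta\sum_ik_i\ge s-(n+1)\theta>0,\qquad\Big\|\theta\sum_ik_iz_i-sz\Big\|\le(n+1)\kappa\theta.$$

Being closed under addition, $D$ contains the open ball of radius $\theta\sum_ik_i$ about $\theta\sum_ik_iz_i$. It therefore contains the open ball of radius $s-\sigma$ about $sz$. This is (4).

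(c) Choose $\theta_k\to0$ such that $B_{\theta_k}$ converges in the Hausdorff metric to a compact convex set $B=-B\subseteq\kappa\mathbb B$. Let $z\in B(\nu)$, so that $z$ is the Euclidean projection of $z+\nu$ onto $B$. Let $z_k$ be the projection of $z+\nu$ onto $B_{\theta_k}$, and let $\nu_k=z+\nu-z_k$. Then $z_k\in B_{\theta_k}(\nu_k)$, $z_k\to z$, and $\nu_k\to\nu$.

If $\|a-b-sz\|<s$, then $\|a-b-sz_k\|<s-(n+1)(\kappa+1)\theta_k$ for large $k$. Part (b) gives $\nu_k^T(\xi-\xi')\le0$ for $\xi\in F(a)$ and $\xi'\in F(b)$, and we pass to the limit. ∎

**Lemma 4 (Certificates Can Be Made Polytopal).** *If $B$ is a $\sigma$-certificate and $0<\epsilon<1/2$, there is a polytopal $\sigma$-certificate $P$ with*

$$\operatorname{rad}(P)\le\frac{\operatorname{rad}(B)+2\epsilon}{1-2\epsilon}.$$

*Proof.* The support function $h$ of $B'=B+\epsilon\mathbb B$ is a norm. Take $T$ from Theorem 4 and let $Q=\{z\mid\nu^Tz\le1,\ \forall\nu\in T\}$. This is a symmetric polytope with nonempty interior, and its support function is $h_T$.

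Let $\nu\in T$ and $q\in Q(\nu)$. For every vector $e$ and every $t>0$, (7) gives

$$e^Tq\le\frac{h_T(\nu+te)-h_T(\nu)}t\le\frac{h(\nu+te)-h(\nu)}t+\epsilon\|e\|.$$

Let $t\downarrow0$. By (2) and separation, $q\in B'(\nu)+\epsilon\mathbb B$. Since $B'(\nu)\subseteq B(\nu)+\epsilon\mathbb B$, we conclude that

$$Q(\nu)\subseteq B(\nu)+2\epsilon\mathbb B,\qquad\forall\,\nu\in T.\tag{15}$$

Put $P=Q/(1-2\epsilon)$. Every vertex of $Q$ belongs to one of the faces in (15), which gives the bound on the radius.

It remains to verify (4) for $\nu\in T$. Let $q\in Q(\nu)$ and $s'=s/(1-2\epsilon)$, and suppose that $\|a-b-s'q\|<s-\sigma$. By (15), some $z\in B(\nu)$ satisfies

$$\|a-b-s'z\|<s-\sigma+2\epsilon s'=s'-\sigma.$$

The conclusion of (4) now follows from the corresponding property of $B$. ∎

The next lemma follows the argument of Dupuis and Ishii [5].

**Lemma 5 (From Certificates to Trajectories).** *Let $P$ be a polytopal $\sigma$-certificate.*

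*(a) In continuous time, $\omega(\theta)\le\theta+\operatorname{rad}(P)(\theta+\sigma)$.*

*(b) In discrete time, if all drifts have norm at most $L$, then $\omega(\theta)\le\theta+\operatorname{rad}(P)(\theta+\sigma+2L)$.*

*(c) If $\sigma=0$, the continuous-time system is non-expansive in the norm with unit ball $P$.*

*Proof.* Write that norm as $N(y)=\max_{\nu\in T}\nu^Ty$, with $T$ finite. For two trajectories as in Definition 2, let $y=x_1-x_2-(U_1-U_2)$. Then $y(0)=0$ and $\|x_1-x_2-y\|\le\theta$.

(a) The function $N(y(t))$ is absolutely continuous. For almost every $t$, its derivative equals $\nu^T(\zeta_1(t)-\zeta_2(t))$, where $\nu\in T$ attains the maximum at $y(t)$. Suppose that $s=N(y(t))>\theta+\sigma$. Then $z=y(t)/s$ belongs to $P(\nu)$, and $\|x_1(t)-x_2(t)-sz\|\le\theta<s-\sigma$. By (4), the derivative is nonpositive. Hence $N(y)$ never exceeds $\theta+\sigma$.

(b) Suppose that $s=N(y(t+1))>\theta+\sigma+2L$. Let $z=y(t+1)/s$, and let $\nu\in T$ attain the maximum at $z$. Then $\|x_1(t)-x_2(t)-sz\|\le\theta+2L<s-\sigma$. By (4), $N(y(t))\ge\nu^Ty(t)\ge\nu^Ty(t+1)=s$. So there is no first time at which $N(y)$ exceeds $\theta+\sigma+2L$.

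(c) Repeat the derivative calculation in (a) for two unperturbed trajectories with arbitrary initial states, taking $\theta=\sigma=0$. ∎

### C. Completing the Proof of Theorem 1

**(a) ⇔ (b), and (6).** If $C^*<\infty$, Lemma 3 gives a certificate of radius at most $C^*-1$. Lemma 4 makes it polytopal, with an arbitrarily small increase in radius. Conversely, Lemma 5(a) gives $C^*\le1+\operatorname{rad}(P)$ for every polytopal certificate $P$.

**(b) ⇒ (c).** Let $P$ be a polytopal certificate and let $f$ be any selection of $F$. We first establish the regularity of $f$. Fix $\nu$ and $z\in P(\nu)$. The function $\nu^Tf$ is non-increasing along the open cone $K_z$. Take a nonzero $v\in K_z$.

For $x$ near any given $x_0$, the value $\nu^Tf(x)$ lies between $\nu^Tf(x_0+v)$ and $\nu^Tf(x_0-v)$. Thus $\nu^Tf$ is locally bounded. A sublevel set $E$ of $\nu^Tf$ satisfies $\overline E+K_z\subseteq\operatorname{int}E$. Each line parallel to $v$ therefore meets the boundary of $E$ at most once. By Fubini's theorem this boundary is a null set, so $E$ is Lebesgue measurable. As $\nu$ is arbitrary, $f$ is locally bounded and measurable.

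If $\xi\in F(a)$, then $\nu^T\xi\le\nu^Tf(b)$ for all $b\in a-K_z$. This set has positive measure in every neighborhood of $a$. Hence $F(a)\subseteq F_f(a)$.

We now construct $\Sigma$. Let $h$ be the support function of $P$, and let $T$ be the finite set of vertices of the unit ball of $h$. For every mollifier $\varphi$, the function $\nu^T(f*\varphi)$ is non-increasing along $K_z$ whenever $z\in P(\nu)$. Thus every Jacobian $J$ of $f*\varphi$ satisfies $\nu^TJ(z+u)\le0$ for $\|u\|\le1$. In particular, $J$ belongs to

$$\mathcal K=\big\{J\ \big|\ \nu^TJz+\|J^T\nu\|_\infty\le0\ \text{ for all }\nu\in T\text{ and all vertices }z\text{ of }P(\nu)\big\}.$$

This cone is defined by finitely many linear inequalities, so it has finitely many generators $J_1,\dots,J_m$. Let $A_j=I+\tau J_j$. By the polytopal case of (2), for small enough $\tau>0$ we have, for all $j$ and all $\nu\in T$,

$$h(A_j^T\nu)=1+\tau\max_{z\in P(\nu)}\nu^TJ_jz\le1-\|A_j^T\nu-\nu\|_\infty .$$

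The seminorm $\nu\mapsto h(A_j^T\nu)+\|A_j^T\nu-\nu\|_\infty$ is thus at most $1$ on $T$, and hence at most $h$ everywhere. Consequently, every path of $\{A_1^T,\dots,A_m^T\}$ has finite length. So $\Sigma=\{A_1,\dots,A_m\}$ is RCP, and $\mathcal K=\operatorname{Cone}\{A-I\mid A\in\Sigma\}$.

**(c) ⇒ (b).** By Lemmas 1 and 2, some norm $h$ satisfies (5) for $\Sigma^T$. Let $B$ be the compact convex set with support function $h$. If $z\in B(\nu)$ and $J=A-I$ with $A\in\Sigma$, then $\nu^TJz\le h(A^T\nu)-h(\nu)$. Hence

$$\nu^TJz+\|J^T\nu\|\le0,\qquad\forall\,\nu,\ \forall\,z\in B(\nu).\tag{16}$$

By the triangle inequality, (16) holds throughout the cone generated by these matrices.

It follows that $\nu^T(f*\varphi)$ is non-increasing along $K_z$ for every mollifier $\varphi$. Letting the mollifier concentrate, we get $\nu^Tf(p)\le\nu^Tf(q)$ for all Lebesgue points $p,q$ of $f$ with $p-q\in K_z$. If $a-b\in K_z$, this applies to all Lebesgue points $p$ near $a$ and $q$ near $b$, because $K_z$ is open. Therefore $\nu^T\xi\le\nu^T\xi'$ for $\xi\in F_f(a)$ and $\xi'\in F_f(b)$. So $B$ is a certificate for $F$, and Lemma 4 provides a polytopal one. ∎

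### D. Proof of Theorem 2

We need the following statement about arbitrary sets of matrices.

**Proposition 2.** *A set $\mathcal M$ of $n\times n$ matrices has bounded variation if and only if it is contained in the convex hull of a finite LCP set.*

*Proof.* Sufficiency follows from Lemmas 1 and 2. For necessity, take $h$ from Lemma 2, and take $T$ from Theorem 4 with $\epsilon=1/2$. For $M\in\mathcal M$ and $\nu\in T$,

$$h_T(M\nu)\le h(M\nu)+\tfrac12\|M\nu-\nu\|\le1-\tfrac12\|M\nu-\nu\|.$$

Thus $\mathcal M$ is contained in

$$\mathcal Q=\big\{M\ \big|\ h_T(M\nu)+\tfrac12\|M\nu-\nu\|_\infty\le1,\ \forall\,\nu\in T\big\}.$$

This is a polyhedron, and it is bounded because $T$ spans $\mathbb R^n$. By convexity and homogeneity in $\nu$, each $M\in\mathcal Q$ satisfies $h_T(M\nu)+\frac12\|M\nu-\nu\|_\infty\le h_T(\nu)$ for all $\nu$. So the vertices of $\mathcal Q$ form a finite LCP set. ∎

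Consider two trajectories of $g$ with a common initial state. Let $e=x_1-x_2$ and $V(t)=\sum_{\tau<t}(u_1(\tau)-u_2(\tau))$, so that $e(1)=V(1)$. We will use the following identity. If

$$e(t+1)=G_te(t)+V(t+1)-V(t),\qquad t=1,\dots,k,\tag{17}$$

and we set $\nu_{k+1}=\nu$ and $\nu_t=G_t^T\nu_{t+1}$, then summation by parts gives

$$\nu^T\big(e(k+1)-V(k+1)\big)=\sum_{t=1}^k(\nu_t-\nu_{t+1})^TV(t).\tag{18}$$

**Sufficiency.** The Jacobians of the mollifications of $g$ by probability densities lie in the compact set $\operatorname{Conv}(\Sigma)$. Integrating along a segment and passing to the limit, we find that for all $a,b$ there is a $G\in\operatorname{Conv}(\Sigma)$ with $g(a)-g(b)=G(a-b)$. Hence (17) holds with $G_t\in\operatorname{Conv}(\Sigma)$. The set $\operatorname{Conv}(\Sigma^T)$ has bounded variation, with some constant $K$, and $\nu_{k+1},\nu_k,\dots,\nu_1$ is one of its paths. Then (18) gives (1) with $C=K+1$.

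**Necessity.** Choose the disturbances so that $x_1(1)=a$, $x_2(1)=b$, and $u_1(1)=u_2(1)$. At $t=2$, the bound (1) reads $\|g(a)-g(b)\|\le C\|a-b\|$. So $g$ is Lipschitz, and is differentiable almost everywhere.

Let $a_1,\dots,a_k$ be any points of differentiability, and let $G_t=Dg(a_t)$. Choose $u_2$ so that $x_2(t)=a_t$ for $1\le t\le k$. Take any vectors $V(1),\dots,V(k)\in\mathbb B$ and let $V(k+1)=0$. Choose $u_1$ so that the cumulative difference of the disturbances is $\eta V(t)$, where $\eta>0$.

As $\eta\downarrow0$, the chain rule shows that $(x_1-x_2)/\eta$ converges to the solution $e$ of (17) with $e(1)=V(1)$. By (1), $\|e(k+1)\|\le C$. Maximizing the right side of (18) over the vectors $V(t)$ gives

$$\sum_{t=1}^k\|\nu_t-\nu_{t+1}\|\le C\|\nu\|.$$

Thus the transposed Jacobians of $g$ form a set of bounded variation, and Proposition 2 applies. ∎

### E. Proof of Theorem 3

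The implication (b) ⇒ (a) is immediate. Lemmas 3 and 4 give (a) ⇒ (c), and Lemma 5 gives (c) ⇒ (b). The same lemmas cover discrete time when the drifts are bounded.

**(d) ⇒ (c).** By Theorem 1, $g$ has a polytopal certificate $P$. If $\|a-b-sz\|<s-2r$, then $\|a'-b'-sz\|<s$ for all $a'$ and $b'$ within distance $r$ of $a$ and $b$, respectively. Taking convex combinations in (4), we see that $P$ is a $2r$-certificate for $F$.

**(c) ⇒ (d).** Let $P$ be a polytopal $\sigma$-certificate. It controls only finite differences of the drift, over large distances. We convert these into derivatives by convolving with a box spline [15].

Choose one vector in $F(p)$ for each $p\in\mathbb Z^n$, and let $f(x)$ be the vector chosen at $\lfloor x\rfloor$. Then $f$ is measurable and locally bounded, and $P$ is a $(\sigma+\sqrt n)$-certificate for $f$. With $s=5(\sigma+\sqrt n)$, we obtain

$$z\in P(\nu),\ \ \|v-z\|\le\tfrac34\quad\Longrightarrow\quad\nu^T\big(f(x)-f(x-sv)\big)\le0,\quad\forall\,x.\tag{19}$$

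Choose $v_1,\dots,v_m$ so that every point of $P+\frac12\mathbb B$ is within distance $\frac14$ of one of them. Let $Z_0$ be a random vector with a smooth, compactly supported density, and let $t_1,\dots,t_m$ be uniform on $[0,1]$, all independent. Define

$$Z=Z_0+s\sum_it_iv_i,\qquad g(x)=\mathbb E\,f(x-Z).$$

The function $g$ is $C^\infty$. Writing $Z^{(i)}=Z-st_iv_i$ and integrating over $t_i$, we find

$$s\,Dg(x)\,v_i=\mathbb E\big[f(x-Z^{(i)})-f(x-Z^{(i)}-sv_i)\big].$$

Fix $x$, $\nu$, and $z\in P(\nu)$, and let $w=Dg(x)^T\nu$. By (19), $w^Tv_i\le0$ whenever $\|v_i-z\|\le\frac34$. If $w\ne0$, choose $v_i$ within distance $\frac14$ of $z+w/(2\|w\|)$. This gives $w^Tz+\|w\|/4\le0$. In all cases, therefore, $\nu^TDg(x)(4z+u)\le0$ for $\|u\|\le1$. Integration along segments shows that $4P$ is a certificate for $g$. By Theorem 1, $g$ has strongly bounded sensitivity.

Finally, let $R$ be an upper bound on $\|Z\|+\sqrt n$. Then $g(b)$ is a convex combination of drifts of $F$ at points $b'$ with $\|b'-b\|\le R$. Put $s'=\sigma+R+1$ and $r=s'\operatorname{rad}(P)$. Given $\xi\in F(a)$ and any $\nu$, choose $z\in P(\nu)$ and let $b=a-s'z$. Each of the points $b'$ satisfies $\|a-b'-s'z\|\le R<s'-\sigma$. So (4) gives $\nu^T\xi\le\nu^Tg(b)$, where $\|b-a\|\le r$. By separation, $\xi$ belongs to the compact convex set $\operatorname{Conv}\big(g(a+r\mathbb B)\big)$. ∎

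## V. Discussion

### A. Implications

The definition of strongly bounded sensitivity involves no regularity or finiteness. Theorem 1 shows that it forces both.

**Corollary 1.** *Let $F$ have strongly bounded sensitivity, and let $f$ be a selection of $F$.*

*(a) $F$ is non-expansive in a polyhedral norm.*

*(b) $f$ is locally of bounded variation.*

*(c) As $x$ ranges over the points of differentiability of $f$, the column space of $Df(x)$ takes only finitely many values.*

*(d) The jumps $f^+-f^-$, at points where $f$ has one-sided limits across a $C^1$ hypersurface, lie on finitely many lines through the origin.*

*Proof.* Part (a) is Lemma 5(c). Let $\mathcal K$ be the cone in Theorem 1(c), with generators $J_j=A_j-I$. By (16), $\mathcal K\cap(-\mathcal K)=\{0\}$. The linear functionals that are nonnegative on $\mathcal K$ therefore span the dual space. Each of them maps $Df$ to a nonnegative distribution, that is, to a Radon measure. This proves (b).

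Let $J=\sum_jc_jJ_j$ with $c_j\ge0$. If $J^T\nu=0$, then (16), applied to each $J_j$, gives $\sum_jc_j\|J_j^T\nu\|\le0$. Thus $\ker J^T=\bigcap_{j:\,c_j>0}\ker J_j^T$, and the matrices in $\mathcal K$ have finitely many column spaces. Now mollify $f$ at a scale $\eta\downarrow0$. At a point of differentiability, the Jacobians converge to $Df(x)$. At a jump point with normal vector $v$ directed to the positive side, $\eta$ times the Jacobians converge to a positive multiple of $(f^+-f^-)v^T$. Both limits belong to $\mathcal K$, which proves (c) and (d). ∎

Finite certificates also make the best constant accessible to computation.

**Corollary 2.** *There is an algorithm that takes a rational tolerance $\epsilon>0$ and a dynamical system whose graph is semialgebraic with rational coefficients, halts if and only if $C^*<\infty$, and then returns $C^*$ within $\epsilon$.*

*Proof.* For an integer $m$ and a rational $c\ge0$, consider two statements:

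- There is a polytopal certificate with at most $m$ facets and radius at most $c$.
- For some $\theta>0$, some $\theta$-chain with $m$ steps has an endpoint of norm at least $c\theta$.

Both are first-order sentences over the reals, and so are decidable [16]. By (6), the infimum of the numbers $c$ for which the first holds for some $m$ is $C^*-1$. By Lemmas 3–5, the supremum of those for which the second holds for some $m$ is also $C^*-1$. Enumerate all pairs $(m,c)$ until an upper and a lower bound differ by less than $\epsilon$. ∎

### B. Examples

1. *FPCS systems.* Let $\Phi(x)=\max_i(-\mu_i^Tx+b_i)$, with finitely many distinct $\mu_i$. Then $-\partial\Phi$ is the Filippov map of $f=-\nabla\Phi$. The distribution $Df$ is a sum of the matrices $-(\mu_i-\mu_j)(\mu_i-\mu_j)^T$, weighted by nonnegative measures on the common facets of the regions. We can therefore take $\Sigma$ to consist of the orthogonal projections onto the hyperplanes $(\mu_i-\mu_j)^\perp$. Along a path of orthogonal projections the squared step lengths are summable, so $\Sigma=\Sigma^T$ is RCP by Lemma 1. The two-trajectory conjecture of [1] is thus a special case of the sufficiency part of Theorem 1.

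2. *Flow networks.* Let $f$ be locally Lipschitz, with $\sum_if_i$ constant. Suppose that for some $K$, almost every Jacobian $J$ has nonnegative off-diagonal entries and satisfies
$$\sum_{i\in S,\,j\notin S}J_{ij}\le K\sum_{i\in S,\,j\notin S}J_{ji},\qquad\forall\,S\subseteq\{1,\dots,n\}.$$
These conditions, with zero column sums, define a polyhedral cone. For its generators $J_l$ and a small $\tau>0$, the matrices $I+\tau J_l^T$ are stochastic and have positive diagonals. Each has a positive entry across a cut in one direction if and only if it has one in the other. Every finite set of such matrices is LCP, by the discrete-time cut-balance theorem of Hendrickx and Tsitsiklis [17]. Hence $f$ has strongly bounded sensitivity. These systems need not be gradient fields or non-expansive in the Euclidean norm.

3. *Polyhedral non-expansiveness is not sufficient.* The field $f(x)=(-x_1,\sin x_1)$ is non-expansive in the $\ell_1$ norm. The column space of its Jacobian is spanned by $(-1,\cos x_1)$ and takes infinitely many values. By Corollary 1(c), $f$ does not have strongly bounded sensitivity.

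For the two-trajectory bound, this settles the role of non-expansiveness, which was raised in [1]. It is not necessary in the Euclidean norm. In a suitable polyhedral norm it is necessary, but not sufficient.

### C. Some Open Problems

1. Our necessity arguments perturb both trajectories. They do not characterize the weaker bound of [1], in which one trajectory is unperturbed.

2. We have used perturbations that act in every direction, on the whole of $\mathbb R^n$. The corresponding characterization for constrained states, or for perturbations confined to a subspace, is not covered by our results.

3. The proof of Theorem 4 gives no bound on the number of vertices. It would be useful to know how many facets a certificate needs, in terms of $n$ and $C^*$.

## References

[1] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems," arXiv:1807.08139, 2018.

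[2] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Fluctuation bounds for the Max-Weight policy, with applications to state space collapse," arXiv:1810.09180, 2018.

[3] A. Sharifnassab and S. J. Golestani, "When do trajectories have bounded sensitivity to cumulative perturbations?" arXiv:1905.11746, 2019.

[4] I. Daubechies and J. C. Lagarias, "Sets of matrices all infinite products of which converge," *Linear Algebra Appl.*, vol. 161, pp. 227–263, 1992.

[5] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, pp. 31–62, 1991.

[6] P. Dupuis and K. Ramanan, "Convex duality and the Skorokhod problem, I and II," *Probab. Theory Related Fields*, vol. 115, 1999.

[7] P. Krejčí and A. Vladimirov, "Lipschitz continuity of polyhedral Skorokhod maps," *Z. Anal. Anwendungen*, vol. 20, pp. 817–844, 2001.

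[8] A. Vladimirov, L. Elsner, and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra Appl.*, vol. 312, pp. 125–134, 2000.

[9] A. Vladimirov, "Continuous products of matrices," arXiv:1603.00854, 2016.

[10] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems Control Lett.*, vol. 13, pp. 59–64, 1989.

[11] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[12] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Automat. Control*, vol. 47, pp. 410–421, 2002.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[15] C. de Boor, K. Höllig, and S. Riemenschneider, *Box Splines*. Springer, 1993.

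[16] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[17] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automat. Control*, vol. 58, pp. 214–218, 2013.
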